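\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,mathtools,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{crl}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Priori Guarantees and Fundamental Limits for Linear Reduced Order Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Constraint tightening makes reduced order model predictive control (ROMPC) safe, but existing guarantees do not say how much performance is lost, or whether another model of the same dimension would need far less tightening.
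This work addresses both questions for discrete-time linear systems with output feedback and bounded disturbances. A synthesis procedure is given for which an explicit bound on the reduction error implies stable error dynamics and, after a feasible startup, robust constraint satisfaction. From rest, the scheme is feasible whenever its full order counterpart is feasible with a margin proportional to that error, and a suboptimality bound holds for disturbance-free runs.
It is then shown that, for every stable system, a Hankel norm approximation of order $n$ has a peak error within a factor $O(n^2\log^3 n)$ of that of any nonlinear or time-varying model whose $n$ states depend continuously on the past. The constant depends only on the number of inputs and outputs. With $O(n\log^2 n)$ states the factor is $n$ up to logarithms, which is sharp.
Two lower bounds for control follow: one on the tubes of any disturbance-free plant whose performance variables are measured, and one on the margin needed by arbitrary continuous $n$-state controllers for a family of plants.
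\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} constrained control problems involve discretized partial differential equations, whose dimension puts model predictive control (MPC) out of reach. A common remedy is to plan with a reduced order model (ROM) and to tighten the constraints by a bound on the prediction error. The choice of ROM then determines both the online effort and the part of the operating region that is given up.

Hard constraints were guaranteed under state feedback in \cite{Loehning} and under output feedback in \cite{Koegel}. The closest work to ours is that of Lorenzetti, McClellan, Farhat, and Pavone \cite{LMFP}, whose scheme combines a simulated ROM, a reduced order estimator, and a linear tracking law. Their Theorems 1 and 2 establish robust stability and constraint satisfaction, provided that a full order error matrix is Schur stable and the tightened problem is feasible. Their synthesis method does not guarantee either condition, and they leave suboptimality as an open problem.

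Later work has sharpened the tubes and widened the class of models. For open-loop stable systems on a finite horizon, \cite{KSZ} derives input-dependent error bounds that can be much smaller than constant ones. Nonlinear ROMs are certified in \cite{Alora,Pabon}. These results also assume that the tightened problem is feasible. Errors in the optimal cost are certified in \cite{Kartmann}, for finite-horizon problems with penalized output constraints.

A separate question is which ROM to use. For inputs of bounded energy, Hankel norm approximation \cite{AAK,Glover} is optimal, and the Hankel singular values are the relevant widths \cite{UG}. Hard constraints instead involve \textit{peak} norms. Here upper bounds are known in terms of the neglected singular values \cite{GCP,LA}, but they do not compare the ROM with the best model of the same dimension.

In summary, we are not aware of a result that (1) guarantees feasibility and cost relative to full order MPC under hard constraints and output feedback, or (2) shows that the tightening of a ROMPC scheme is close to what $n$ states make necessary.

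{\em Statement of Contributions:}
We keep the architecture of \cite{LMFP} and change the synthesis and the cost function. Theorem \ref{thm:main} replaces the stability hypothesis of \cite{LMFP} by an explicit condition on the reduction error and gives the tightening in closed form. For runs from rest it adds a feasibility guarantee and, if no disturbances act, a suboptimality bound. The main technical result, Theorem \ref{thm:rom}, shows that for \textit{every} stable system this error is within a polynomial in $n$ of the best possible among continuous nonlinear $n$-state models. The factor does not depend on the dimension or the time scales of the system. Theorems \ref{thm:tube} and \ref{thm:ctrl} turn this into lower bounds for control. The first covers all $n$-state tube schemes, for disturbance-free plants with measured performance variables and a linear quadratic Gaussian reference design. The second covers all continuous $n$-state controllers for a family of plants, on which ROMPC attains the optimal worst-case rate. The work is theoretical and contains no simulations.

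{\em Organization:}
Section \ref{sec:prob} states the problem, Section \ref{sec:rompc} describes the scheme, and Section \ref{sec:perf} gives its closed-loop guarantees. The reduction error is analyzed in Section \ref{sec:err}, and the lower bounds are presented in Section \ref{sec:limits}. Proofs are collected in the Appendix.

\section{Problem Formulation}\label{sec:prob}
We write $|\cdot|$ for the Euclidean norm, $\|q\|=\sup_k|q_k|$ for the peak norm of a sequence, and $\|q\|_2$ for its $\ell_2$ norm. Induced norms are denoted in the same way. A system used as an operator has zero initial state.

\subsection{Full Order Model}
The full order model (FOM) is
\begin{equation}\label{eq:fom}
\begin{split}
x^f_{k+1}&=A^fx^f_k+B^fu_k+B^f_ww_k,\\
y_k&=C^fx^f_k+v_k,\qquad z_k=H^fx^f_k,
\end{split}
\end{equation}
with $w_k\in\mathcal W$, $v_k\in\mathcal V$, and $x^f_0\in\mathcal X_0$. The pair $s_k=(z_k,u_k)$ is constrained to a set $\cS$, and the cost is
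\begin{equation*}
J=\sum_{k\ge0}(x^f_k)^TQ^fx^f_k+u_k^TRu_k,\qquad Q^f\succeq0,\ R\succ0.
\end{equation*}

\begin{ass}\label{ass:1}
$\cS$ is a compact polytope, and $\mathcal W,\mathcal V,\mathcal X_0$ are compact and contain the origin. The pair $(A^f,B^f)$ is stabilizable, $(A^f,C^f)$ and $(A^f,H^f)$ are detectable, and the Riccati equation associated with $J$ has a stabilizing solution $P^f$.
\end{ass}

\subsection{Constrained Optimal Control Problem}
The benchmark is output feedback tube MPC \cite{Mayne} designed on the FOM. Let $K^f$ be the linear quadratic gain, $A^f_K=A^f+B^fK^f$, and $D=(R+(B^f)^TP^fB^f)^{-1/2}$. Choose $L^f$ so that $A^f-L^fC^f$ is Schur. For any data $(u,y)$, define $q^f=(c^f,\iota^f)$ by
\begin{equation}\label{eq:innov}
\begin{split}
\hat x^f_{k+1}&=A^f_K\hat x^f_k+B^fDc^f_k+L^f\iota^f_k,\qquad \hat x^f_0=0,\\
u_k&=K^f\hat x^f_k+Dc^f_k,\qquad y_k=C^f\hat x^f_k+\iota^f_k.
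\end{split}
\end{equation}
This is the usual estimator, written in terms of its innovation $\iota^f$. The error $x^f-\hat x^f$, and hence $\iota^f$, does not depend on $u$. Let $r_\iota$ bound $\|\iota^f\|$ for $x^f_0=0$ and all admissible disturbances.

Four stable causal operators will be used:
\begin{enumerate}
\item $\cM^f:q^f\mapsto(u,y)$, defined by \eqref{eq:innov};
\item its inverse $\cN^f$, which is the estimator;
\item $\cP^f:c\mapsto(z,u)$, the undisturbed FOM under the feedback $u=K^fx^f+Dc$;
\item a left inverse $\cL^f$ of $\cP^f$, obtained from any stable observer for $(A^f,H^f)$.
\end{enumerate}
Let $g\ge1$ bound their peak gains. This is an input-output quantity, in which the dimension of $x^f$ does not appear.

For $x^f_0=0$, superposition gives
\begin{equation}\label{eq:xi}
s=\cP^fc^f+\xi,
\end{equation}
where $\xi$ is the response to $(w,v)$ under $u=K^f\hat x^f$. Let $\Xi$ be the set of all possible values $\xi_k$. The full order scheme plans within the polytope $\cS^f=\{s\mid s+\Xi\subseteq\cS\}\subseteq\cS$.

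\begin{ass}\label{ass:2}
$\cS^f$ contains the ball of radius $\beta>0$ centered at the origin.
\end{ass}

As in \cite{LMFP}, a startup controller acts for $k<k_0$, after which MPC with horizon $N$ takes over. A startup is \textit{feasible with margin} $\mu\in[0,1)$ if $(c^f_k)_{k<k_0}$ has an extension $c^*$, vanishing for $k\ge k_0+N$, such that
\begin{equation*}
(\cP^fc^*)_k\in(1-\mu)\cS^f\quad\text{for all }k\ge0.
\end{equation*}
Let $J^*(\mu)$ be the least value of $\|c^*\|_2^2$ over such extensions. Completing the square shows that any undisturbed trajectory with $x^f_k\to0$ and $u=K^fx^f+Dc$ has cost
\begin{equation}\label{eq:square}
J=(x^f_0)^TP^fx^f_0+\|c\|_2^2.
\end{equation}
For a disturbance-free run from rest, $J^*(0)$ is thus the optimal cost of the full order problem with horizon $N$ after the given startup.

\subsection{Reduced Order Model}
Rather than the plant, we reduce the stable system
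\begin{equation}\label{eq:G}
\cG^f=\left(A^f_K,\ \begin{bmatrix}B^fD&L^f\end{bmatrix},\ \begin{bmatrix}H^f\\K^f\\C^f\end{bmatrix}\right),
\end{equation}
in the spirit of coprime factor controller reduction \cite{LiuAnderson}. Let $\cG$ be any approximation with a Schur state matrix $A_K$, input matrix $[BD\ \ L]$, and output blocks $H,K,C$. Define
\begin{equation*}
A=A_K-BK,\qquad \eta=\|\cG^f-\cG\|.
\end{equation*}
One reduction therefore supplies the ROM $(A,B,C,H)$ together with both gains. If $\cG$ is a projection of $\cG^f$ with $W^TV=I$, this is the ROM of \cite{LMFP}, with $K=K^fV$ and $L=W^TL^f$.

\section{Reduced Order Model Predictive Control}\label{sec:rompc}

\subsection{Reduced Order Controller and State Estimator}
The simulated ROM, estimator, and control law of \cite{LMFP} are
\begin{equation}\label{eq:ctrl}
\begin{split}
\bar x_{k+1}&=A\bar x_k+B\bar u_k,\qquad \bar s_k=(H\bar x_k,\bar u_k),\\
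\hat x_{k+1}&=A\hat x_k+Bu_k+L(y_k-C\hat x_k),\\
u_k&=\bar u_k+K(\hat x_k-\bar x_k),
\end{split}
\end{equation}
with $\bar x_0=\hat x_0=0$. During startup $u_k$ is given, and the last equation defines $\bar u_k$.

\subsection{Reduced Order Optimal Control Problem}
Let $r_\cS=\max_{s\in\cS}|s|$ and $r=2gr_\cS+r_\iota$, and fix a tolerance $\rho\ge0$ for the effect of $x^f_0$. The tightened set is
\begin{equation}\label{eq:eps}
\bar\cS=(1-\epsilon)\cS^f,\qquad \epsilon=\frac{3g^2r\eta+\rho}{\beta}.
\end{equation}
For $k\ge k_0$, the input $\bar u_k$ is the first element of the solution of the optimal control problem (OCP)
\begin{equation}\label{eq:ocp}
\begin{split}
\min\ \ &\sum_{i=k}^{k+N-1}|D^{-1}(\bar u_{i|k}-K\bar x_{i|k})|^2\\
\text{s.t.}\ \ &\bar x_{i+1|k}=A\bar x_{i|k}+B\bar u_{i|k},\quad \bar x_{k|k}=\bar x_k,\\
&(H\bar x_{i|k},\bar u_{i|k})\in\bar\cS,\quad \bar x_{k+N|k}\in\bar{\mathcal X}_f.
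\end{split}
\end{equation}
Here $\bar{\mathcal X}_f$ is the set of states from which $\bar u=K\bar x$ keeps $\bar s$ in $\bar\cS$ forever, which is a polyhedron for $\epsilon<1$ \cite{GT}. The cost is that of \cite{Chisci}. In view of \eqref{eq:square}, it avoids approximating $Q^f$.

\subsection{ROMPC Algorithm}
Algorithm \ref{alg} lists the offline steps. They involve full order Riccati and Lyapunov equations, so they are more demanding than the gain synthesis of \cite{LMFP}. The online effort is the same.

\begin{algorithm}
\caption{ROMPC Synthesis (Offline)}\label{alg}
\begin{algorithmic}[1]
\State Compute $K^f,D,L^f$, then $g,r,\cS^f,\beta$
\State Choose $n$ so that $\epsilon<1$, using \eqref{eq:tail}
\State Reduce $\cG^f$ by Hankel norm approximation
\State Read off $A,B,C,H,K,L$
\State Compute $\bar\cS$ and $\bar{\mathcal X}_f$, and choose $k_0$ satisfying \eqref{eq:k0}
\end{algorithmic}
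\end{algorithm}

\section{Closed-Loop Performance}\label{sec:perf}
The error dynamics are governed by
\begin{equation*}
A_\epsilon=\begin{bmatrix}A^f&B^fK\\LC^f&A+BK-LC\end{bmatrix}.
\end{equation*}
The startup must be long enough that
\begin{equation}\label{eq:k0}
|\operatorname{diag}(H^f,K)A_\epsilon^k(x,0)|\le\rho\quad\text{for }k\ge k_0,\ x\in\mathcal X_0.
\end{equation}

\begin{thm}[A Priori Guarantees]\label{thm:main}
Suppose Assumptions \ref{ass:1} and \ref{ass:2} hold and $\epsilon<1$.

(a) $A_\epsilon$ is Schur. Hence \eqref{eq:k0} holds for all large $k_0$ if $\rho>0$, and for every $k_0$ if $\mathcal X_0=\{0\}$.

(b) Suppose \eqref{eq:k0} holds, $\bar s_k\in\cS$ for $k<k_0$, and the OCP is feasible at $k_0$. Then the OCP remains feasible and $s_k\in\cS$ for all $k\ge k_0$. The state $(x^f_k,\hat x_k)$ converges exponentially to a compact set containing the origin, and to the origin if $w=v=0$.

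(c) The last two hypotheses of (b) hold if the startup is feasible with margin $2\epsilon<1$ and $|\iota^f_k|\le r_\iota$ for $k<k_0$. The bound on $\iota^f$ is automatic if $x^f_0=0$.

(d) If the startup is feasible with margin $2\epsilon<1$, $x^f_0=0$, and $w=v=0$, the closed-loop cost of the FOM satisfies
\begin{equation*}
J\le J^*(2\epsilon)/(1-\epsilon).
\end{equation*}
\end{thm}

The function $J^*$ is convex. If the startup in (d) is feasible with margin $\mu>2\epsilon$, it follows that
\begin{equation*}
(1-\epsilon)J\le J^*(0)+\frac{2\epsilon}{\mu}\big(J^*(\mu)-J^*(0)\big),
\end{equation*}
so the suboptimality is $O(\epsilon)$. No controllability or observability assumption is made on the ROM.

\begin{rem}
The formula \eqref{eq:eps} can be conservative when $g$ is large. If the assumptions of \cite{LMFP} also hold, each constraint may be tightened by the smaller of our bound and theirs. The proof of Theorem \ref{thm:main} applies unchanged to the other constraints, and (c) and (d) persist because $\bar\cS$ only grows.
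\end{rem}

\section{Error Bounds for Constraint Tightening}\label{sec:err}
Theorem \ref{thm:main} expresses the loss due to model reduction through $\eta$. This section compares $\eta$ with the accuracy of arbitrary $n$-state models.

\subsection{A Benchmark for Nonlinear Models}
Consider a stable, strictly causal, finite-dimensional system with at most $d$ inputs and at most $d$ outputs. For $\cG^f$ we take $d$ to be the dimension of $(z,u,y)$. If $h_1,h_2,\dots$ is the impulse response, the Hankel operator
\begin{equation*}
(\Gamma q)_t=\sum_{\tau\ge1}h_{t+\tau}q_\tau,\qquad t\ge0,
\end{equation*}
maps a past input to the resulting free response. Its norm $\|\Gamma\|=\max_{|\theta|=1}\sum_i|h_i^T\theta|$ is the peak gain of the system. Its singular values on $\ell_2$ are denoted by $\sigma_1\ge\sigma_2\ge\dots$.

For a bounded linear operator $T$ between normed spaces, let
\begin{equation}\label{eq:delta}
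\delta_n(T)=\inf_f\ \sup\{\|Tq\|\mid\|q\|\le1,\ f(q)=0\},
\end{equation}
where $f$ ranges over odd continuous maps from the unit ball to $\R^n$. We abbreviate $\delta_n=\delta_n(\Gamma)$, with peak norms.

Suppose a model summarizes the past by a continuous map $\phi$ into $\R^n$ and predicts from $\phi(q)$ in any manner. Taking $f(q)=\phi(q)-\phi(-q)$ shows that its worst-case error is at least $\delta_n$, since it cannot distinguish $q$ from $-q$ when $f(q)=0$. This argument is standard for nonlinear widths \cite{DHM}. It covers time-varying models, models on nonlinear manifolds, and recurrent networks with continuous updates.

\subsection{Near-Optimality of Hankel Norm Approximation}
We use the following result of Glover \cite[Secs.~6, 7, 9]{Glover}, transferred to discrete time by the bilinear map. Pad the system with zeros to make it $d\times d$. Suppose $\sigma_{n+1}>0$, let $k\le n$ singular values exceed it, and let $l$ equal it, so that $k+l\ge n+1$. The all-pass dilation yields a real stable system of order $k$ whose error has a Hankel operator $E$ with
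\begin{equation}\label{eq:glover}
\sigma_1(E)=\dots=\sigma_{2k+l}(E)=\sigma_{n+1}.
\end{equation}
Let $\eta_n$ be the peak gain of the error after the padding and any feedthrough are removed. If $\sigma_{n+1}=0$, a minimal realization gives $\eta_n=0$. It is known \cite{GCP} that
\begin{equation}\label{eq:tail}
\eta_n\le4n\sigma_{n+1}+2\sum_{j>n}\sigma_j,
\end{equation}
and a short proof for our setting is included in the Appendix.

Write $\lambda_n=\lceil\log_2 2n\rceil$. Throughout, $\kappa$ denotes an absolute constant and $\kappa_d$ a constant depending only on $d$. Their values may change between occurrences.

\begin{thm}[Near-Optimal Reduction]\label{thm:rom}
For every system as above and every $n\ge1$:

(a) $\delta_n\le\eta_n\le\kappa d\,n^2\lambda_n^3\,\delta_n$.

(b) $\eta_{n'}\le\kappa_d\,n\lambda_n^{7/2}\,\delta_n$, where $n'=3d^2n\lambda_n^2$.
\end{thm}

A direct comparison of peak and energy norms would introduce the settling time of the system, which can be very large for stiff models. The following inequality avoids this.

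\begin{lem}\label{lem:key}
For the Hankel operator $E$ of any stable, strictly causal, finite-dimensional system and every $\nu\ge1$,
\begin{equation*}
\|E\|\le725\,\nu\lambda_\nu^{3/2}\big(\|E\|_2+\delta_\nu(E)\big).
\end{equation*}
\end{lem}

For a system of order $\nu$ we have $\delta_\nu(E)=0$, and the classical bound $\|E\|\le2\nu\|E\|_2$ (cf.\ \cite{BD}) is recovered up to a logarithmic factor. Lemma \ref{lem:key} replaces low order by approximate predictability from $\nu$ numbers. The power of $n$ in Theorem \ref{thm:rom}(b) cannot be lowered, whatever order is allowed.

\begin{prop}\label{prop:sharp}
For all $n,n'\ge1$ there is a stable scalar system for which every linear time-invariant model of order at most $n'$ has peak error greater than $n\delta_n/16$.
\end{prop}

\section{Limits of Reduced Order Control}\label{sec:limits}
Predicting a plant could be harder than controlling it, because feedback can correct errors. This section shows that $\delta_n$ also limits control.

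\subsection{Tube Schemes}
An \textit{$n$-state tube scheme} consists of a continuous map $\phi$ from the startup data $(u_k,y_k)_{k<k_0}$ to $\R^n$, a nominal trajectory $(\bar s_k)_{k\ge k_0}$ determined by the value of $\phi$, and a tracking feedback. The feedback is unrestricted and may use the full state. The scheme has \textit{radius $\Delta$ at amplitude $r_0$} if $|s_k-\bar s_k|\le\Delta$ for all $k\ge k_0$ whenever $|s_k|\le r_0$ during startup. The scheme of \cite{LMFP} has this form, with $\phi=\bar x_{k_0}$, for any ROM and gains that satisfy its hypotheses on these startups.

\begin{thm}[Tube Lower Bound]\label{thm:tube}
Suppose Assumption \ref{ass:1} holds with $\mathcal W=\mathcal V=\mathcal X_0=\{0\}$, $C^f=H^f$, $Q^f=(H^f)^TH^f$, and $R=I$. Let $L^f$ be the Kalman predictor gain for unit white noise on the inputs and measurements, and let $\delta_n$ refer to $\cG^f$. For all sufficiently large $k_0$, every $n$-state tube scheme has radius
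\begin{equation*}
\Delta\ge\frac{r_0\,\delta_n}{4d^2g^3}\quad\text{at amplitude }r_0.
\end{equation*}
\end{thm}

In this setting we may take $r_\iota=\rho=0$, so Algorithm \ref{alg} tightens for a tube of radius $\epsilon\beta=6g^3r_\cS\eta_n$. By Theorem \ref{thm:rom}, this exceeds the radius of \textit{any} $n$-state tube scheme by a factor of at most $\kappa_dg^6(r_\cS/r_0)n^2\lambda_n^3$.

\subsection{Arbitrary Controllers}
An \textit{$n$-state controller} is any deterministic causal output feedback for $k\ge k_0$ that depends on the startup data only through a continuous map into $\R^n$. It \textit{succeeds with margin} $\mu$ if it robustly satisfies the constraints after every startup that is feasible with margin $\mu$.

Let $h$ be any stable scalar system with $\sum_i|h_i|\le1$, and let $\delta_n,\eta_n$ refer to $h$. For $a\in(0,1)$, consider the plant
\begin{equation}\label{eq:family}
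\begin{split}
z^{(1)}_{k+1}&=(h*u^{(1)})_k+u^{(2)}_k,\\
z^{(2)}_{k+1}&=(1-a)z^{(2)}_k+au^{(3)}_k,\qquad y_k=z_k+v_k,
\end{split}
\end{equation}
started from rest. The constraints are $|z^{(1)}|+|z^{(2)}|\le1$ and $|u^{(i)}|\le1$, and $\mathcal V=[-\bar v,\bar v]^2$ with $\delta_n/2\le\bar v\le1$. Take $Q^f=0$, $R=I$, and $L^f=0$, so that $K^f=0$ and $\cS^f=\cS$.

\begin{thm}[Necessary Margin]\label{thm:ctrl}
(a) For all $a,k_0,N$, ROMPC with $n+2$ states succeeds with every margin $\mu\in[\kappa\eta_n,1)$.

(b) If $\mu<\delta_n/2$, there are $a,k_0,N$ for which no $n$-state controller succeeds with margin $\mu$.
\end{thm}

By Theorem \ref{thm:rom}, these two margins differ by a factor of at most $\kappa n^2\lambda_n^3$ for every $h$. In the worst case over a decay class they match.

\begin{crl}[Optimal Rate]\label{crl:rate}
Fix $\alpha>1$ and $\bar v=1$. Let $\mu_n$ be the infimum of the margins with which some $n$-state controller succeeds, for each $a,k_0,N$ and each $h$ with $\sum_i|h_i|\le1$ and $\sigma_j\le j^{-\alpha}$ for all $j$. Then $\mu_n=\Theta(n^{1-\alpha})$, and ROMPC attains this rate.
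\end{crl}

Part (b) also applies to schemes with trajectory-dependent tubes, once their tube variables are counted as states. Such schemes may still be less conservative than ours on individual trajectories.

\section{Conclusion}
Reducing the innovation form of a full order design yields a ROMPC scheme whose stability, feasibility, and nominal cost are controlled by one peak gain. For every plant, Hankel norm approximation brings this gain within a polynomial in $n$ of the error of any continuous $n$-state model. In the two settings of Section \ref{sec:limits}, the same benchmark limits what control can achieve.

{\em Future Work:} At equal order, the best exponent of $n$ in Theorem \ref{thm:rom} is only known to lie between one and two. The powers of $g$ have not been optimized. It also remains to extend Theorem \ref{thm:tube} to general measurements and the cost bound to persistent disturbances.

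\appendix

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Define $q=(c,\iota)$ by
\begin{equation*}
Dc=u-K\hat x=\bar u-K\bar x,\qquad \iota=y-C\hat x.
\end{equation*}
Let $\cM,\cP$ be the reduced order analogues of $\cM^f,\cP^f$. Then $(u,y)=\cM q$ and $\bar s=\cP c$. Both $\cM^f-\cM$ and $\cP^f-\cP$ are blocks of $\cG^f-\cG$, so they have gain at most $\eta$. Applying $\cN^f$ to $(u,y)$ gives
\begin{equation}\label{eq:qq}
q^f=q-\cE q,\qquad \cE=\cN^f(\cM^f-\cM).
\end{equation}
Let $\cE_c,\cE_\iota$ be the block rows of $\cE$. Since $r\ge2g\beta$, we have $6g^3\eta\le\epsilon$, and so $\|\cE\|\le g\eta\le1/6$. By causality, each small gain estimate below can be made on finite intervals first.

(a) Let $c=w=v=0$, with $x^f_0$ and $\hat x_0$ arbitrary, so that $(x^f,\hat x)$ evolves under $A_\epsilon$. Now $(u,y)$ differs from $\cM q$ by a decaying sequence, and $\iota^f\to0$. Hence $\iota-\cE_\iota(0,\iota)\to0$. It follows that $\iota$ is bounded. Since the impulse response of $\cE$ is summable, $\limsup|\iota_k|\le\frac16\limsup|\iota_k|$. Thus $q\to0$ and $q^f\to0$, which gives $\hat x\to0$ and $\hat x^f\to0$. Also $x^f-\hat x^f\to0$, so $A_\epsilon$ is Schur.

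(b) Shifting an optimal solution and appending $\bar u=K\bar x$ gives a feasible solution at the next step. The OCP therefore stays feasible, $\bar s_k\in\bar\cS$ for $k\ge k_0$, and
\begin{equation}\label{eq:decrease}
\sum_{k\ge k_0}|c_k|^2\le\text{optimal value of \eqref{eq:ocp} at }k_0.
\end{equation}
In particular $\|\bar s\|\le r_\cS$. From $c=\cL^f\bar s+\cL^f(\cP^f-\cP)c$ we obtain $\|c\|\le1.2\,gr_\cS$.

The pair $(x^f,\hat x)$ obeys a linear recursion with matrix $A_\epsilon$ and inputs $c,w,v$. Let $s'$ be the trajectory with the same inputs and $x^f_0=0$. By \eqref{eq:k0}, $|s_k-s'_k|\le\rho$ for $k\ge k_0$. Along $s'$, \eqref{eq:qq} gives $q=(c,\iota^f)+(0,\cE_\iota q)$, so $\|q\|\le1.2(\|c\|+r_\iota)\le1.2r$. By \eqref{eq:xi},
\begin{equation*}
s'-\bar s-\xi=(\cP^f-\cP)c-\cP^f\cE_cq,
\end{equation*}
and the right side has norm at most $r\eta+1.2g^2r\eta\le3g^2r\eta$. Hence $|s_k-\bar s_k-\xi_k|\le\epsilon\beta$ for $k\ge k_0$. Therefore $s_k-\xi_k\in(1-\epsilon)\cS^f+\epsilon\cS^f=\cS^f$, and $s_k\in\cS$.

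By \eqref{eq:decrease}, $c_k\to0$ and so $\bar x_k\to0$. The set $\bar{\mathcal X}_f$ is a neighborhood of the origin, and within it the OCP has value zero. Thus $c_k=0$ for large $k$, and convergence follows from (a).

(c) Let $c^*$ attain $J^*(2\epsilon)$. Then $\|c^*\|=\|\cL^f\cP^fc^*\|\le gr_\cS$. During startup $|q^f_k|\le r$, so \eqref{eq:qq} gives $|q_k|\le1.2r$ and $|c_k-c^*_k|\le1.2g\eta r$. Let $c'$ equal $c$ before $k_0$ and $c^*$ afterwards. Then
\begin{equation*}
\begin{split}
\|\cP c'-\cP^fc^*\|&\le\eta\|c'\|+g\|c'-c^*\|\\
&\le1.2(1+g^2)r\eta\le\epsilon\beta.
\end{split}
\end{equation*}
So $(\cP c')_k\in(1-2\epsilon)\cS^f+\epsilon\cS^f=\bar\cS$ for all $k$. This proves both hypotheses.

(d) Testing with sinusoids shows that the $\ell_2$ gain of a stable system is at most $\sqrt2$ times its peak gain. Thus $\gamma\coloneqq\|\cE\|_2\le\sqrt2\epsilon/6\le\epsilon/4$. Here $\iota^f=0$ and $\hat x^f=x^f$.

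During startup, \eqref{eq:qq} bounds the $\ell_2$ norm of $c$ by that of $c^*$ divided by $1-\gamma$. After startup, \eqref{eq:decrease} and the feasibility of $c'$ bound it by that of $c^*$. Hence $\|c\|_2\le\|c^*\|_2/(1-\gamma)$.

Next, $q=(c,0)+(0,\cE_\iota q)$ gives $\|q\|_2\le\|c\|_2/(1-\gamma)$. Therefore $\|c^f\|_2\le\|c\|_2+\gamma\|q\|_2\le\|c\|_2/(1-\gamma)$. By \eqref{eq:square}, $J=\|c^f\|_2^2\le(1-\gamma)^{-4}J^*(2\epsilon)$, and $(1-\gamma)^4\ge1-\epsilon$.
\end{IEEEproof}
\vspace{\baselineskip}

The remaining proofs use the following elementary facts. Arguments of this kind are standard in the theory of widths and $s$-numbers \cite{DHM,Pietsch}. We set $\delta_0(T)=\|T\|$.

\begin{lem}\label{lem:width}
Let $S,T,F$ be bounded linear operators.

(i) If $F$ has rank at most $k$, then $\delta_{n+k}(T+F)\le\delta_n(T)$.

(ii) $\delta_{n+k}(ST)\le\delta_k(S)\delta_n(T)$.

(iii) If $\|Tq\|\ge t\|q\|$ on a subspace of dimension $n+1$, then $\delta_n(T)\ge t$.

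(iv) For $1\le k<M$, every odd continuous $f:[-1,1]^M\to\R^k$ has a zero with at least $M-k$ coordinates equal to $\pm1$.
\end{lem}
\begin{IEEEproof}
For (i), append the coordinates of $Fq$ to $f$. For (ii), let $f$ achieve a value below $t>\delta_n(T)$ in \eqref{eq:delta}, and let $f'$ be a map for $S$. Use $q\mapsto(f(q),f'(\Pi(Tq/t)))$, where $\Pi$ is the radial retraction onto the unit ball. Part (iii) is the Borsuk--Ulam theorem.

For (iv), the values at $1,\dots,M$ of polynomials of degree at most $k$ form a subspace of dimension $k+1$. Its nonzero vectors have at most $k$ zero coordinates. By compactness, every vector on a large enough sphere in this subspace has $M-k$ coordinates of modulus at least one. Clip the coordinates to $[-1,1]$, compose with $f$, and apply the Borsuk--Ulam theorem.
\end{IEEEproof}
\vspace{\baselineskip}

\begin{IEEEproof}[Proof of Lemma \ref{lem:key}]
Write $\eta=\|E\|$, $\sigma=\|E\|_2$, $\delta=\delta_\nu(E)$, and $M=32\nu\lambda_\nu$, and assume $\eta>0$. We extract from $E$ an $M\times M$ matrix that is nearly triangular and has diagonal entries $\eta/M$.

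\textit{Step 1: Test inputs.} Let $(e_i)$ be the impulse response, and choose a unit vector $\theta$ with $\sum_i|e_i^T\theta|=\eta$. Put $\omega_i=e_i^T\theta/|e_i^T\theta|$, or zero if $e_i^T\theta=0$. For $l\ge0$ let
\begin{equation*}
I_l=[2^l,2^{l+1}),\qquad m_l=\sum_{i\in I_l}|e_i^T\theta|.
\end{equation*}
Lay intervals of lengths $m_0,m_1,\dots$ end to end, and cut their union into $M$ consecutive pieces of equal length. Let $\alpha_{jl}$ be the fraction of interval $l$ that lies in piece $j$, with $\alpha_{jl}=0$ if $m_l=0$. Then
\begin{equation*}
\sum_j\alpha_{jl}\le1,\qquad\sum_l\alpha_{jl}m_l=\eta/M.
\end{equation*}
Let $l_j$ be the least $l$ with $\alpha_{jl}>0$. If $j<i$, then $\alpha_{jl}=0$ for $l>l_i$.

Draw $t_1,\dots,t_M$ independently, with $t_j$ uniform on the integers in $[0,2^{l_j-1}]$. Define
\begin{equation*}
q^j_\tau=\alpha_{jl}\,\omega_{t_j+\tau}\ \text{ if }t_j+\tau\in I_l,\qquad X_{ij}=\theta^T(Eq^j)_{t_i}.
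\end{equation*}
Since $t_j<2^{l_j}$, every diagonal entry of $X$ equals $\eta/M$.

If $q^j_\tau\ne0$ and $t_j+\tau\in I_l$, then $2^{l-1}\le\tau<2^{l+1}$. For fixed $\tau$ this leaves two values of $l$, so $\sum_j|q^j_\tau|\le2$. Give $\R^M$ the maximum norm. The map $b\mapsto\sum_jb_jq^j$ has norm at most two, so by Lemma \ref{lem:width}(ii)
\begin{equation}\label{eq:X}
\|X\|\le2\eta,\qquad\delta_\nu(X)\le2\delta.
\end{equation}

\textit{Step 2: The strictly lower triangular part $X^-$.} For $j<i$, the time $t_i$ is independent of $q^j$ and takes at least $2^{l_i-1}$ values. Hence $\mathbb E[X_{ij}^2\mid t_j]\le2^{1-l_i}\sigma^2\|q^j\|_2^2$. For every outcome,
\begin{equation*}
\sum_{j<i}\|q^j\|_2^2\le\sum_{l\le l_i}2^l\sum_j\alpha_{jl}^2\le2^{l_i+1}.
\end{equation*}
The squared Frobenius norm of $X^-$ therefore has mean at most $4M\sigma^2$. Fix an outcome for which it is at most this value. Then
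\begin{equation}\label{eq:lower}
\sigma_{\nu+1}(X^-)\le2\sigma\sqrt{M/\nu}.
\end{equation}

\textit{Step 3: The upper triangular part $X^+=X-X^-$.} Its determinant is $(\eta/M)^M$. By \eqref{eq:X} its rows have $\ell_1$ norm at most $2\eta$, so $\sigma_1(X^+)\le2\eta\sqrt M$. Comparing with the product of the singular values gives
\begin{equation}\label{eq:upper}
\sigma_{3\nu+1}(X^+)\ge\frac\eta M\,(2M^{3/2})^{-\frac{3\nu}{M-3\nu}}\ge\frac{\eta}{2M}.
\end{equation}
The last step needs $3\nu(2+\frac32\log_2M)\le M$, which follows from $\log_2M\le5\lambda_\nu$.

\textit{Step 4: The whole matrix.} Let $U$ be spanned by the first $2\nu$ right singular vectors of $X$, and let $f:[-1,1]^M\to\R^\nu$ be odd and continuous. The conditions $f(b)=0$ and $b\in U$ are $M-\nu$ odd continuous equations. By Lemma \ref{lem:width}(iv) they have a solution with $|b|\ge\sqrt\nu$. Some entry of $Xb$ then has modulus at least $\sigma_{2\nu}(X)\sqrt{\nu/M}$. By \eqref{eq:X},
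\begin{equation}\label{eq:whole}
\sigma_{2\nu}(X)\le2\delta\sqrt{M/\nu}.
\end{equation}
Finally, $\sigma_{3\nu+1}(X^+)\le\sigma_{2\nu}(X)+\sigma_{\nu+1}(X^-)$. Combining \eqref{eq:lower}--\eqref{eq:whole} gives $\eta\le4M\sqrt{M/\nu}\,(\sigma+\delta)$, and $4\cdot32^{3/2}<725$.
\end{IEEEproof}
\vspace{\baselineskip}

\begin{IEEEproof}[Proof of \eqref{eq:tail} and Theorem \ref{thm:rom}]
Padding changes neither $\sigma_j$ nor $\delta_n$, and removing it cannot increase the error. We may thus assume that the system is $d\times d$ and that $\sigma_{n+1}>0$. Write $\Gamma=F+E$, where $F$ is the Hankel operator of the approximation, of rank at most $k\le n$. Let $(e_i)$ be the impulse response of the error.

Two adjacent block diagonals of $E$ contain every $e_i$, and each has nuclear norm at most that of $E$. Hence $\|E\|\le2\sum_i\sigma_i(E)$. Using $\sigma_i(E)\le\sigma_{n+1}$ for $i\le2n$ and $\sigma_{n+i}(E)\le\sigma_i$ for $i>n$ gives \eqref{eq:tail}.

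(a) Lemma \ref{lem:width}(i) gives $\delta_n\le\|E\|=\eta_n$ and $\delta_{n+k}(E)\le\delta_n$. By \eqref{eq:glover}, $E^TEq=\sigma_{n+1}^2q$ on a subspace of dimension $2k+l\ge n+k+1$. Summing over the $d$ rows of the $e_i$ shows that the peak norm of $E^T$ is at most $\sum_i\|e_i\|_2\le d\eta_n$. On this subspace, therefore,
\begin{equation*}
\sigma_{n+1}^2\|q\|\le d\eta_n\|Eq\|.
\end{equation*}
Lemma \ref{lem:width}(iii) now gives $\sigma_{n+1}^2\le d\eta_n\delta_n$. Apply Lemma \ref{lem:key} with $\nu=2n$, and put $\chi=1450\,n\lambda_{2n}^{3/2}$. Then
\begin{equation*}
\eta_n\le\chi\big(\sqrt{d\eta_n\delta_n}+\delta_n\big)\le\tfrac12\eta_n+\big(\tfrac12d\chi^2+\chi\big)\delta_n,
\end{equation*}
which proves (a).

(b) We bound $\sigma_{n'+1}$ by passing to powers of the operator, a classical device for comparing eigenvalues with $s$-numbers \cite{Pietsch}. Let $\Gamma'$ be the Hankel operator of one scalar entry of the system, so that $\delta_n(\Gamma')\le\delta_n$. By (a), $\Gamma'=F'+E'$, where $F'$ has rank at most $n$ and $E'$ is a symmetric Hankel matrix with
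\begin{equation*}
\|E'\|\le\Lambda\delta_n,\qquad\delta_{2n}(E')\le\delta_n,\qquad\Lambda=\kappa n^2\lambda_n^3.
\end{equation*}
Put $\lambda=\lambda_n$ and $m=2n\lambda^2$, and suppose $\sigma_m(E')>0$. Let $U$ be spanned by eigenvectors for the $m$ eigenvalues of $E'$ of largest modulus, and let $T=(E')^\lambda|_U$. By Lemma \ref{lem:width}(ii), $\delta_{2n\lambda}(T)\le\delta_n^\lambda$.

By John's theorem, $U$ has a Euclidean norm within a factor $\sqrt m$ of the peak norm. In this norm all singular values of $T$ are at most $\sqrt m(\Lambda\delta_n)^\lambda$. By Lemma \ref{lem:width}(iii), all but the first $2n\lambda$ are at most $\sqrt m\,\delta_n^\lambda$. Hence
\begin{equation*}
\sigma_m(E')^{\lambda m}\le|\det T|\le m^{m/2}\Lambda^m\delta_n^{\lambda m}.
\end{equation*}
Since $2^\lambda\ge2n$, we obtain $\sigma_m(E')\le(\sqrt m\Lambda)^{1/\lambda}\delta_n\le\kappa\delta_n$.

Each of the $d^2$ entries is thus within $\kappa\delta_n$, on $\ell_2$, of an operator of rank at most $n+m\le3n\lambda^2$. It follows that $\sigma_{n'+1}\le\kappa d\delta_n$. Lemma \ref{lem:key} with $\nu=2n'$, applied to the error at order $n'$, gives
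\begin{equation*}
\eta_{n'}\le1450\,n'\lambda_{2n'}^{3/2}(\kappa d+1)\delta_n,
\end{equation*}
which proves (b).
\end{IEEEproof}
\vspace{\baselineskip}

\begin{IEEEproof}[Proof of Proposition \ref{prop:sharp}]
Let $M=2n'+2$, let $\Omega$ be a large integer, and let $h_i$ be the sum of $(4\Omega^j)^{-1}$ over those $j\in\{1,\dots,M\}$ with $i\le4\Omega^j$. Then $h$ is nonnegative and nonincreasing, and $\sum_ih_i=M$.

The $\ell_1$ distance between two rows of $\Gamma$ is the difference of their sums. Hence there are $n$ rows such that every row is within $M/n$ of one of them. Using these rows as $f$ gives $\delta_n\le M/n$.

Suppose $\sum_i|h_i-h'_i|\le M/16$. For at least $M/2$ indices $j$, the part of this sum over $(2\Omega^j,4\Omega^j]$ is at most $1/8$. For these $j$, compress the Hankel matrix of $h'$ to the $\ell_2$-normalized indicator vectors of $(\Omega^j,2\Omega^j]$. The diagonal entries are at least $1/4-1/8$, and the others have modulus at most $2M\Omega^{-1/2}$. For large $\Omega$ this matrix is strictly diagonally dominant, so $h'$ has order at least $M/2>n'$.
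\end{IEEEproof}
\vspace{\baselineskip}

\begin{IEEEproof}[Proof of Theorem \ref{thm:tube}]
Only full order quantities occur, so we omit the superscript $f$. We may assume $\delta_n>0$. As above, the adjoints of $\cP$ and of the innovation block $\cN_\iota$ of $\cN$ have peak gain at most $dg$.

\textit{Step 1: Feedback cannot remove the free response.} Let $s^x$ be the trajectory from a state $x$ under $u=Kx$. Any bounded trajectory from $x$ has the form $s=s^x+\cP c$, where $c=\cL(s-s^x)$ is bounded. By \eqref{eq:square}, $\cP^*\cP=I$ and $\cP^*s^x=0$. These identities extend to bounded sequences, because all impulse responses involved decay exponentially. Thus $s^x=(I-\cP\cP^*)s$, and
\begin{equation}\label{eq:free}
\|s^x\|\le(1+d)g^2\|s\|.
\end{equation}

\textit{Step 2: Every past of $\cG$ is realized by a startup.} Let $Y\succeq0$ be the stabilizing solution of the filter Riccati equation. With $\Sigma=I+HYH^T$, $L=AYH^T\Sigma^{-1}$, and $A_L=A-LH$, we have
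\begin{equation*}
Y=AYA_L^T+BB^T,\qquad A_LYH^T=L.
\end{equation*}
Fix $t_*$, and let $q$ be a past with $\|q\|\le1$ that vanishes for $\tau>t_*$. Apply $q_\tau$ at time $k_0-\tau$ in \eqref{eq:innov}, obtaining $\hat x,u,y,\iota$. Define the smoothed trajectory by $\psi_{k_0}=0$ and
\begin{gather*}
\psi_k=A_L^T\psi_{k+1}+H^T\Sigma^{-1}\iota_k,\\
x'_k=\hat x_k+Y\psi_k,\qquad u'_k=u_k+B^T\psi_{k+1}.
\end{gather*}
Substitution gives $x'_{k+1}=Ax'_k+Bu'_k$, $x'_{k_0}=\hat x_{k_0}$, and $Hx'_k=y_k-\Sigma^{-1}\iota_k+L^T\psi_{k+1}$. Hence $(u',Hx')=(u,y)-\cN_\iota^*\Sigma^{-1}\iota$, with $\iota$ extended by zero. This has peak norm at most $(d+1)g$.

As $k_0\to\infty$, $x'_0\to0$ uniformly in $q$. The input $u'_k-KA_K^kx'_0$, applied from rest, produces the states $x'_k-A_K^kx'_0$. For large $k_0$ this is a startup of amplitude at most $(d+2)g$ that is linear in $q$. It ends in a state $x(q)=\hat x_{k_0}+o(1)$. Since $C=H$,
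\begin{equation}\label{eq:realize}
\sqrt2\,\|s^{x(q)}\|\ge\|\Gamma q\|-o(1).
\end{equation}

\textit{Step 3: Two indistinguishable startups.} Given $\zeta>0$, choose $t_*$ so that truncating any past in the unit ball changes $\Gamma q$ by at most $\zeta$. Scale the startups of Step 2 by $r_0/((d+2)g)$. By \eqref{eq:delta}, there is a truncated past $q$ with $\|\Gamma q\|\ge\delta_n-2\zeta$ whose startup has the same value of $\phi$ as that of $-q$.

The two closed-loop trajectories then stay within $\Delta$ of the same nominal trajectory. Half their difference is a trajectory of peak norm at most $\Delta$ from the scaled state $x(q)$. By \eqref{eq:free} and \eqref{eq:realize},
\begin{equation*}
\Delta\ge\frac{r_0(\delta_n-2\zeta-o(1))}{\sqrt2(d+1)(d+2)g^3}.
\end{equation*}
Since $d\ge3$, we have $\sqrt2(d+1)(d+2)<4d^2$. Taking $\zeta$ small and $k_0$ large completes the proof.
\end{IEEEproof}
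\vspace{\baselineskip}

\begin{IEEEproof}[Proof of Theorem \ref{thm:ctrl}]
(a) Replace $h$ in \eqref{eq:family} by its approximation of order at most $n$. The resulting ROM has at most $n+2$ states and $\eta\le\sqrt2\eta_n$. Since $K=0$, the inputs depend on the startup only through $\bar x_{k_0}$. With $\cL^f(z,u)=u$, the quantities $g$, $r$, and $1/\beta$ are bounded by absolute constants. Apply Theorem \ref{thm:main}(b) and (c) with $\rho=0$.

(b) Let $\zeta=(\delta_n/2-\mu)/3$, and choose $t_*\ge1$ with $\sum_{i>t_*}|h_i|\le\zeta$. Set $a=\zeta/(4t_*)$, and take $k_0\ge t_*$ with $(1-a)^{k_0}\le\zeta/2$. For $\|q\|\le1$, consider the noise-free startup
\begin{equation*}
u^{(1)}_{k_0-\tau}=q_\tau/2,\qquad u^{(2)}=-h*u^{(1)},\qquad u^{(3)}=1-\mu.
\end{equation*}
It keeps $z^{(1)}=0$. Extend it by setting $u^{(1)}=u^{(3)}=0$ and continuing the cancellation for $N$ steps. As $\mu<1/2$, all these startups are feasible with margin $\mu$ when $N$ is large.

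Suppose an $n$-state controller succeeds. By \eqref{eq:delta}, there is a $q$ such that the startups for $q$ and $-q$ lead to the same controller state and $|(\Gamma q)_t|>\delta_n-\zeta$ for some $t$. Necessarily $t<t_*$.

In both runs $z^{(2)}_{k_0}\ge1-\mu-\zeta/2$, and $z^{(2)}$ changes by at most $2a$ per step. For $k_0\le k\le k_0+t_*$ the constraints therefore force
\begin{equation*}
|z^{(1)}_k|\le\mu+\zeta=\delta_n/2-2\zeta\le\bar v.
\end{equation*}
The noise $v_k=(-z^{(1)}_k,0)$ is then admissible at these times. By induction, with this noise the two runs have the same measurements and the same inputs.

Their values of $z^{(1)}_{k_0+t+1}$ consequently differ by $\sum_{\tau\le k_0}h_{t+\tau}q_\tau$, whose modulus exceeds $\delta_n-2\zeta$. The constraints allow a difference of at most $\delta_n-4\zeta$, which is a contradiction.
\end{IEEEproof}
\vspace{\baselineskip}

\begin{IEEEproof}[Proof of Corollary \ref{crl:rate}]
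The upper bound follows from Theorem \ref{thm:ctrl}(a) at order $n-2$ and \eqref{eq:tail}.

For the lower bound, choose $\omega_1,\dots,\omega_{2n}\in(0,\pi)$ such that they and $\pi$ are rationally independent. With $\gamma=(4n)^{-\alpha}$ and $a_j=\Omega^{-2j}$, let
\begin{equation*}
h_i=\gamma\sum_{j=1}^{2n}a_j(1-a_j)^{i-1}\cos(\omega_ji).
\end{equation*}
This system has order at most $4n$, and $\sum_i|h_i|\le2n\gamma\le1$. Its frequency response is a sum of $4n$ terms of modulus at most $\gamma/2$. As $\Omega\to\infty$, each tends to zero uniformly away from its own frequency $\pm\omega_j$. For large $\Omega$ we thus have $\sigma_1\le\gamma$, so $\sigma_j\le j^{-\alpha}$ for all $j$.

For $b\in[-1,1]^{2n}$, set $q_\tau=b_j\cos(\omega_j\tau)$ on $(\Omega^{2j-1},\Omega^{2j+1}]$ and $q_\tau=0$ elsewhere. The weights $a_j(1-a_j)^{\tau-1}$ put mass $1-o(1)$ on the $j$-th of these intervals, and they average $e^{2\mathrm i\omega_j\tau}$ to $o(1)$. Hence
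\begin{equation*}
(\Gamma q)_t=\frac\gamma2\sum_jb_j\cos(\omega_jt)+o(1),
\end{equation*}
uniformly in $b$ and in bounded $t$.

By Kronecker's theorem there is a $t_*$, independent of $\Omega$, such that every sign pattern is realized by $(\cos\omega_jt)_j$ at some $t\le t_*$ with all moduli at least $0.9$. Thus $\|\Gamma q\|\ge0.45\gamma\sum_j|b_j|-o(1)$. By Lemma \ref{lem:width}(iv), every odd continuous map into $\R^n$ vanishes at some such $q$ with $\sum_j|b_j|\ge n$. So $\delta_n\ge n\gamma/3$ for large $\Omega$, and Theorem \ref{thm:ctrl}(b) gives $\mu_n\ge4^{-\alpha}n^{1-\alpha}/6$.
\end{IEEEproof}

\end{document}
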